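# Counting the Large Singular Values of Simplicial Complex Filters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Simplicial Complex Neural (SCN) network enlarges a hypergraph with indirect simplices and propagates features through a filter that couples all orders. Adding all subsets of $M$ hyperedges with $n$ nodes each can produce about $M2^n$ simplices. In this paper, we ask how many directions the resulting filter can amplify strongly. For unit simplex weights and $3\le t\le n$, we prove that the filter has at most $Mt^{64n/t}$ singular values larger than $t$ on every complex with $M$ maximal simplices, the largest of which has $n$ nodes. No expansion, purity, or degree condition is needed. For $3\le t\le\alpha n/56$, where $\alpha$ is the balance parameter of the filter, disjoint hyperedges give at least $Mt^{\alpha n/(112t)}$ such values. Hence, for fixed $\alpha$, the exponent is optimal up to a constant factor, and at any fixed relative error the filter has an approximation of rank $M\cdot\mathrm{poly}(n)$. The proof rests on a robust entropy form of the Kruskal–Katona theorem, which controls the uniform down-up walks of an arbitrary complex. Filling in all cliques behaves differently: a graph with $32n$ nodes can then produce $2^n$ singular values of order $\alpha n$. The results concern large orders, and the constants are not optimized.**

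***Index Terms*—Down-up walks, entropy, indirect information, low-rank approximation, simplicial complex, singular values.**

## I. Introduction

Hypergraph networks [2], [3] pass messages between nodes and the hyperedges observed in the data. In [1], Wu et al. introduced the Simplicial Complex Neural (SCN) network, which also uses relations that are only implied by the data. They call these relations indirect information. The observed and implied relations form a simplicial complex, and one block matrix $\mathbf B$, the simplicial complex filter, links every two orders of this complex. The spectral result of [1] is the bound $\|\mathbf B\|_2\le s$, where $s$ is the largest order.

A co-authorship network shows the two kinds of indirect information in [1]. First, every subgroup of the authors of a paper has worked together. Adding these subgroups gives the *downward closure* of the hypergraph. Second, authors who have collaborated in pairs may be treated as a team. Adding such teams at every order gives the *clique complex* of the collaboration graph. Both operations can enlarge the data exponentially. For instance, one paper with $n$ authors becomes $2^n-1$ simplices.

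This raises a question that the norm cannot answer: *does the indirect information give the filter exponentially many strong directions, or only exponentially many rows?* The filter normalizes each order by unweighted counts of simplices. These counts depend on all the overlaps among the hyperedges, so the hyperedges cannot be analyzed one at a time.

We answer the question for unit simplex weights, the default choice in [1]. Let $n=s+1$, let $M$ be the number of maximal simplices, and let $N(t)$ be the number of singular values of $\mathbf B$ larger than $t$. The contributions are as follows.

- We prove $N(t)\le Mt^{64n/t}$ for every complex and $3\le t\le n$. In a downward closure, $M$ is at most the number of hyperedges. Thus, for fixed $\varepsilon>0$, there are only polynomially many directions of gain above $\varepsilon s$ per hyperedge.
- We show that $N(t)\ge Mt^{\alpha n/(112t)}$ for disjoint hyperedges when $3\le t\le\alpha n/56$, where $\alpha\in(0,1)$ is the balance parameter. For fixed $\alpha$, the worst case in this range is therefore $Mt^{\Theta(n/t)}$.
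- We bound the traces of powers of the uniform down-up walk between any two orders of an arbitrary complex. The bound makes no assumption on the links of the complex.
- We show that clique filling has no comparable bound in terms of the input size. For infinitely many $n$, a graph with $32n$ nodes yields $2^n$ singular values of order $\alpha n$.

Our upper bound improves on the trivial bound $M2^n$ only when $t$ exceeds roughly $600$. It describes how the model scales with the order and gives no information for the choice $s=2$ used in the experiments of [1].

Section II discusses earlier work, and Section III defines the filter and the walks. Section IV proves the upper bounds. Section V gives the two lower-bound constructions, and Section VI concludes.

## II. Related Work

In this section, we discuss spectral results for higher-order filters and walks, and we identify the ideas that our proofs borrow.

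### A. Higher-Order Filters

The stability analyses of graph convolutional networks [4], hypergraph collaborative networks [5], and SCN [1] control a filter through its largest singular value. In [6], Cavallo et al. studied unoriented incidence matrices between arbitrary orders and described the ranges and kernels of the associated Laplacians. These results concern the norm or the exact rank. The exact rank is already exponential for one hyperedge, whereas our subject is the approximate rank.

### B. Large Eigenvalues of Random Walks

The number of large eigenvalues of a walk is known as its threshold rank [7]. Estimating it through return probabilities is standard for graphs [7], [8]. For simplicial complexes, Kaufman and Oppenheim [9] and Bafna et al. [11] described the spectra of higher-order walks when the links are good expanders. In [10, Th. 3.2], Alev and Lau bounded the number of large eigenvalues for any pure weighted complex. Their threshold depends on the spectral gaps of the links and becomes trivial when a relevant link is disconnected. The entropy contraction theorems of [12], [13] also require local hypotheses. To our knowledge, no earlier bound for the uniform walks is linear in the number of maximal simplices, polynomial in the order, and valid for all complexes.

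### C. Entropy Methods

In [14], Chao and Yu proved Lovász's form of the Kruskal–Katona theorem using a random ordering of a set and a mixture of distributions. Lemma 2 below uses their device and adds an error term. Its coordinate-by-coordinate structure is in the spirit of the log-Sobolev inequality of Lee and Yau [15], which covers a single simplex. The passage from such an inequality to $L^2$ decay follows a standard argument [16]. The example in Section V-B applies the consistency graph of Feige et al. [19] to Gallager's codes [18].

## III. Methodology

In this section, we fix the notation, recall the filter, and relate its blocks to random walks.

### A. Notations

A simplicial complex $\mathcal S$ is a finite family of nonempty sets that is closed under taking nonempty subsets. Its maximal members are called *facets*, and $M$ denotes their number. The largest size of a simplex is $n=s+1\ge2$. We index by size, so $\mathcal S_k$ consists of the simplices with $k$ nodes, which are the $(k-1)$-simplices of [1]. The *height* $\mathrm{ht}(\tau)$ is the largest size of a simplex containing $\tau$. We write $H$ for Shannon entropy with natural logarithms, and

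$$\Delta(p,q)=\sum_v\big(\sqrt{p(v)}-\sqrt{q(v)}\big)^2 .$$

For $1\le k<l\le n$, let $\mathbf A_{k,l}$ be the $\mathcal S_k\times\mathcal S_l$ inclusion matrix. Let $d_l(\rho)$ be the number of members of $\mathcal S_l$ containing $\rho$. With unit weights, the degree matrices and the normalized incidence matrix are

$$\mathbf Z_{k,l}=\operatorname{diag}\big(\max\{d_l(\rho),1\}\big),\qquad \mathbf Z_{l,k}=\binom lk\mathbf I,\qquad \widehat{\mathbf A}_{k,l}=\mathbf Z_{k,l}^{-\frac12}\mathbf A_{k,l}\mathbf Z_{l,k}^{-\frac12}.$$

### B. The Simplicial Complex Filter

Fix $\alpha\in(0,1)$. The filter $\mathbf B$ of [1, (16)–(18)] has the blocks

$$\mathbf B_{kk}=\alpha\sum_{j<k}\widehat{\mathbf A}_{j,k}^\top\widehat{\mathbf A}_{j,k}+\alpha\sum_{l>k}\widehat{\mathbf A}_{k,l}\widehat{\mathbf A}_{k,l}^\top \tag{1}$$

and, for $k<l$,

$$\mathbf B_{kl}=(1-\alpha)\widehat{\mathbf A}_{k,l}\mathbf Z_{l,k}^{-\frac12},\qquad \mathbf B_{lk}=(1-\alpha)\widehat{\mathbf A}_{k,l}^\top\mathbf Z_{k,l}^{-\frac12}. \tag{2}$$

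Let $N(t)$ count the singular values of $\mathbf B$ larger than $t$, with multiplicity. Equivalently, $N(t)$ is the least rank of a matrix within distance $t$ of $\mathbf B$ in the 2-norm.

### C. Relationship to Down-Up Walks

The matrix $\mathbf P_{k,l}=\widehat{\mathbf A}_{k,l}^\top\widehat{\mathbf A}_{k,l}$ has the entries

$$\mathbf P_{k,l}(\tau,\tau')=\binom lk^{-1}\sum_{\rho\subseteq\tau\cap\tau',\ |\rho|=k}\frac1{d_l(\rho)}. \tag{3}$$

It is symmetric, positive semi-definite, and stochastic. It describes the *uniform down-up walk*, which passes from $\tau$ to a uniform $k$-subset $\rho$ and then to a uniform member of $\mathcal S_l$ containing $\rho$. In particular, $\mathbf B_{nn}\mathbf 1=\alpha s\mathbf 1$. Together with [1, Th. 1], this gives $\alpha s\le\|\mathbf B\|_2\le s$, so $s$ is the natural scale for $t$.

Suppose that all facets had the same size and each simplex were weighted by the number of facets containing it. The walk could then be compared with a disjoint union of simplices by conditioning on a random facet. The weights in (3) are uniform instead, and the two weightings can differ by a factor as large as $M$. The facets may also have different sizes. Lemmas 2–4 deal with the first difficulty, and the proof of Theorem 2 deals with the second.

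## IV. Theoretical Analysis

In this section, we first state the bound for the filter and the trace bound behind it. We then prove both and derive a consequence for deep networks.

### A. A Bound of the Number of Large Singular Values

**Theorem 1:** Let $\mathcal S$ be any simplicial complex with unit weights, $M$ facets, and largest simplex size $n$. For every $\alpha\in(0,1)$ and $3\le t\le n$,

$$N(t)\le M\,t^{64n/t}.$$

**Theorem 2:** For the same complexes, all $1\le k<l\le n$, and all integers $T\ge1$,

$$\operatorname{tr}\mathbf P_{k,l}^{2T}\le 2TM\exp\!\Big(n\,e^{-T(l-k)/(6n)}\Big). \tag{4}$$

Taking $T=\lceil 6n\ln n/(l-k)\rceil$ in (4) shows that, for every $J\ge1$, the walk $\mathbf P_{k,l}$ has at most $Mn^{O(J)}$ eigenvalues above $e^{-J(l-k)/n}$. The implied constant is absolute.

### B. Proof of Theorem 2

The proof has three steps. Lemmas 1 and 2 give an entropy inequality that does not depend on the number of nodes. Lemmas 3–5 turn it into a bound on return probabilities when all heights are at least a given value. Finally, we classify closed walks by the smallest height that they visit.

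**Lemma 1:** If $\Lambda\ge1$, $0\le x\le\Lambda$, and $0\le y\le1$, then

$$x\ln x-x+y\le(2+\ln\Lambda)\big(\sqrt x-\sqrt y\big)^2 .$$

*Proof:* We first show that, for $z\ge0$,

$$2z^2\ln z-z^2+1\le\big(2+2\max\{\ln z,0\}\big)(z-1)^2. \tag{5}$$

The case $z=0$ is clear. For $0<z\le1$, the right side minus the left side is $z^2(w^2-4w+3+2\ln w)$, where $w=1/z$. The bracket vanishes at $w=1$ and has derivative $2(w-1)^2/w\ge0$. For $z\ge1$, the difference is $(3z-1)(z-1)-2(2z-1)\ln z$. Since $\ln z\le(z^2-1)/(2z)$, this is at least $(z-1)^3/z\ge0$.

If $x\le y$ and $y>0$, use $x\ln x\le x\ln(x/y)$ and apply (5) with $z^2=x/y$. If $y\le x\le1$, the left side of the lemma is nonpositive. If $x>1$, then (5) bounds it by $(2+\ln x)(\sqrt x-1)^2$, and $0<\sqrt x-1\le\sqrt x-\sqrt y$. ∎

**Lemma 2:** Let $1\le i\le h$ be integers. Let $\xi$ be a distribution on the $i$-subsets of a finite set $V$. Draw $\tau\sim\xi$, delete a uniform element, and call the remaining set $\rho$. Let $q_\rho$ be the conditional law of the deleted element given $\rho$. For each possible $\rho$, let $u_\rho$ be a distribution on $V\setminus\rho$ with all entries at most $1/(h-i+1)$. Then

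$$H(\xi)\ge\ln\binom hi-3h\eta,\qquad\text{where }\ \eta=\mathbb E\,\Delta(q_\rho,u_\rho).$$

*Proof:* Order $\tau$ uniformly at random as $x_1,\dots,x_i$, and take $\rho=\{x_1,\dots,x_{i-1}\}$. The chain rule gives

$$H(\xi)+\ln i!=\sum_{j=1}^iH(x_j\mid x_1,\dots,x_{j-1}). \tag{6}$$

Fix $j$ and a value of $(x_1,\dots,x_{j-1})$, and write $\mathbb E'$ for the conditional expectation. Put $a=i-j+1$, $b=h-j+1$, and $c=h-i+1$, so that $b=(a-1)+c$. Let $\pi$ be the conditional law of $x_j$, and let $G=\{x_j,\dots,x_{i-1}\}$.

The $a$ elements $x_j,\dots,x_i$ are distinct, and each has conditional law $\pi$. Hence $\pi\le1/a$ and $\mathbb E'\mathbf 1_G=(a-1)\pi$. The law of $x_i$ given $x_1,\dots,x_{i-1}$ is $q_\rho$, so $\mathbb E'q_\rho=\pi$. Therefore,

$$\pi=\tfrac1b\,\mathbb E'[\mathbf 1_G+c\,q_\rho].$$

Define $u=\frac1b\mathbb E'[\mathbf 1_G+c\,u_\rho]$. This is a distribution. Its entries are at most $1/b$, because $c\,u_\rho\le1$ and $u_\rho$ vanishes on $G$. The function $(\sqrt x-\sqrt y)^2$ is jointly convex and homogeneous, and both $q_\rho$ and $u_\rho$ vanish on $G$. Thus,

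$$\Delta(\pi,u)\le\tfrac cb\,\mathbb E'\Delta(q_\rho,u_\rho)\le\mathbb E'\Delta(q_\rho,u_\rho).$$

Apply Lemma 1 with $x=b\pi(v)$, $y=bu(v)$, and $\Lambda=b/a$. Summing over $v$ and dividing by $b$, we obtain

$$\ln b-H(\pi)\le\Big(2+\ln\frac ba\Big)\,\mathbb E'\Delta(q_\rho,u_\rho).$$

Now average over $(x_1,\dots,x_{j-1})$ and sum over $j$. We have $\sum_j\ln a=\ln i!$ and $\sum_j\ln(b/a)=\ln\binom hi$. So (6) gives

$$H(\xi)\ge\ln\binom hi-\Big(2i+\ln\binom hi\Big)\eta,$$

and the bracket is at most $3h$. ∎

For $h\ge l$, call a nonempty family $\mathcal F$ of $l$-sets *$h$-extendable* if every member lies in an $h$-set all of whose $l$-subsets belong to $\mathcal F$. Fix such a family for Lemmas 3–5. Let $d(\sigma)$ be the number of its members containing $\sigma$. For $1\le i\le l$, a uniform $i$-subset of a uniform member has the law

$$\mu_i(\sigma)=\frac{d(\sigma)}{\binom li|\mathcal F|}.$$

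For $|\rho|=i-1$ with $d(\rho)>0$, define a distribution on the nodes $v\notin\rho$ by

$$u_\rho(v)=\frac{d(\rho\cup\{v\})}{(l-i+1)\,d(\rho)}.$$

For $i\ge2$, these definitions give

$$\tfrac1i\,\mu_i(\rho\cup\{v\})=\mu_{i-1}(\rho)\,u_\rho(v). \tag{7}$$

Finally, put $W=|\mathcal F|/\binom hl$.

**Lemma 3:** We have $u_\rho(v)\le1/(h-i+1)$. Moreover, $\mu_i(\sigma)\ge\big(W\binom hi\big)^{-1}$ whenever $\mu_i(\sigma)>0$.

*Proof:* Count the pairs $(\tau,w)$ such that $\rho\cup\{v\}\subseteq\tau\in\mathcal F$, $w\notin\tau$, and $\tau'=(\tau\setminus\{v\})\cup\{w\}\in\mathcal F$. By extendability, each $\tau$ occurs in at least $h-l$ pairs. On the other hand, a pair is determined by $\tau'$ and $w$. Here $\tau'$ contains $\rho$ but not $v$, and $w\in\tau'\setminus\rho$. Hence,

$$(h-l)\,d(\rho\cup\{v\})\le(l-i+1)\big(d(\rho)-d(\rho\cup\{v\})\big),$$

which is the first claim. The second follows from $d(\sigma)\ge\binom{h-i}{l-i}$ and $\binom hi\binom{h-i}{l-i}=\binom hl\binom li$. ∎

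For a distribution $\nu$ on the support of $\mu_i$, define

$$Y_i(\nu)=\ln\sum_\sigma\frac{\nu(\sigma)^2}{\mu_i(\sigma)}-\ln W .$$

The walk on $\mathcal F$ need not be connected, so the first term need not decay. The next lemma shows that its excess over $\ln W$ does.

**Lemma 4:** Let $2\le i\le l$, and let $\nu'$ be obtained from $\nu$ by deleting a uniform element. Then

$$Y_{i-1}(\nu')\le\Big(1-\frac1{6h}\Big)Y_i(\nu).$$

*Proof:* Write $f=\nu/\mu_i$, and set

$$g(\rho)=\sum_vu_\rho(v)f(\rho\cup\{v\}),\qquad m(\rho)=\sum_vu_\rho(v)f(\rho\cup\{v\})^2 .$$

By (7), $\nu'=g\,\mu_{i-1}$. Put $\chi=\sum\mu_if^2$ and $\chi'=\sum\mu_{i-1}g^2$, so that $Y_i(\nu)-Y_{i-1}(\nu')=\ln(\chi/\chi')$.

We apply Lemma 2 to $\xi=\mu_if^2/\chi$. Lemma 3 verifies the hypothesis on $u_\rho$. By (7), the set $\rho$ has probability $\mu_{i-1}(\rho)m(\rho)/\chi$, and $q_\rho(v)=u_\rho(v)f(\rho\cup\{v\})^2/m(\rho)$. Since $0\le g\le\sqrt m$,

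$$\Delta(q_\rho,u_\rho)=2\Big(1-\frac{g(\rho)}{\sqrt{m(\rho)}}\Big)\le2\Big(1-\frac{g(\rho)^2}{m(\rho)}\Big).$$

Averaging gives $\eta\le2(1-\chi'/\chi)\le2\ln(\chi/\chi')$. Hence,

$$H(\xi)\ge\ln\binom hi-6h\big(Y_i(\nu)-Y_{i-1}(\nu')\big). \tag{8}$$

Next, $\mathbb E_\xi[1/f]=1/\chi$. Jensen's inequality and Lemma 3 give

$$\begin{aligned}H(\xi)&=\ln\chi+\mathbb E_\xi\ln\frac1{\mu_i}+2\,\mathbb E_\xi\ln\frac1f\\&\le\ln\Big(W\binom hi\Big)-\ln\chi=\ln\binom hi-Y_i(\nu).\end{aligned} \tag{9}$$

Comparing (8) and (9) proves the lemma. ∎

**Lemma 5:** Let $1\le k<l\le h\le n$, and let $\mathbf P_{\mathcal F}$ be the walk on $\mathcal F$ given by (3) with $d$ in place of $d_l$. For all $\tau\in\mathcal F$ and $T\ge1$,

$$\mathbf P_{\mathcal F}^{2T}(\tau,\tau)\le\binom hl^{-1}\exp\!\Big(n\,e^{-T(l-k)/(6n)}\Big).$$

*Proof:* One step of the walk consists of $l-k$ deletions followed by an upward move. The upward move is a Markov kernel that sends $\mu_k$ to $\mu_l$. By the Cauchy–Schwarz inequality, applying one kernel to both $\nu$ and $\mu$ cannot increase $\sum\nu^2/\mu$. The point mass at $\tau$ has $Y_l=\ln\binom hl\in[0,n]$. By Lemma 4, the distribution $\nu_T=\mathbf P_{\mathcal F}^T(\tau,\cdot)$ therefore satisfies $Y_l(\nu_T)\le ne^{-T(l-k)/(6n)}$. Since $\mathbf P_{\mathcal F}$ is symmetric and $\mu_l$ is uniform,

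$$\mathbf P_{\mathcal F}^{2T}(\tau,\tau)=\sum_{\tau'}\nu_T(\tau')^2=\binom hl^{-1}e^{Y_l(\nu_T)}. \qquad∎$$

*Proof (Proof of Theorem 2):* For $l\le h\le n$, let $\mathcal F_h=\{\tau\in\mathcal S_l:\mathrm{ht}(\tau)\ge h\}$. This family is $h$-extendable. Its degrees are at most those of $\mathcal S_l$, so (3) gives

$$\mathbf P_{k,l}(\tau,\tau')\le\mathbf P_{\mathcal F_h}(\tau,\tau')\qquad(\tau,\tau'\in\mathcal F_h). \tag{10}$$

The trace of $\mathbf P_{k,l}^{2T}$ is the total weight of the closed walks of length $2T$. Each such walk attains its smallest height at one of its $2T$ positions, and cyclic shifts preserve weight. Thus the trace is at most $2T$ times the weight of the closed walks that start at a simplex of smallest height. Such a walk starting at $\tau$ stays in $\mathcal F_{\mathrm{ht}(\tau)}$. By (10) and Lemma 5,

$$\operatorname{tr}\mathbf P_{k,l}^{2T}\le2T\exp\!\Big(n\,e^{-T(l-k)/(6n)}\Big)\sum_{\tau\in\mathcal S_l}\binom{\mathrm{ht}(\tau)}l^{-1}.$$

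Assign each $\tau$ to a largest facet containing it. A facet of size $h$ receives at most $\binom hl$ simplices, each contributing $\binom hl^{-1}$. The last sum is therefore at most $M$. ∎

### C. Proof of Theorem 1

We truncate each incidence matrix at a threshold that decreases with the distance between its two orders. Set $\gamma=2/t$. Using the singular value decomposition, write

$$\widehat{\mathbf A}_{k,l}=\mathbf G_{k,l}+\mathbf R_{k,l},$$

where $\mathbf G_{k,l}$ contains the singular values larger than $e^{-\gamma(l-k)}$. Then $\|\mathbf R_{k,l}\|_2\le e^{-\gamma(l-k)}$, $\mathbf G_{k,l}^\top\mathbf R_{k,l}=\mathbf 0$, and $\mathbf G_{k,l}\mathbf R_{k,l}^\top=\mathbf 0$.

Let $\mathbf B'$ be defined by (1) and (2) with every $\widehat{\mathbf A}_{k,l}$ replaced by $\mathbf R_{k,l}$. The norm of a block matrix is at most the norm of any matrix of upper bounds for its block norms. All diagonal entries of the degree matrices are at least 1, so the blocks $\mathbf B'_{kl}$ and $\mathbf B'_{lk}$ both have norm at most $(1-\alpha)e^{-\gamma(l-k)}$. The matrix of bounds is thus symmetric, and its largest row sum gives

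$$\|\mathbf B'\|_2\le2\alpha\sum_{j\ge1}e^{-2\gamma j}+2(1-\alpha)\sum_{j\ge1}e^{-\gamma j}\le\frac{\alpha+2(1-\alpha)}\gamma\le t .$$

The cross terms between $\mathbf G_{k,l}$ and $\mathbf R_{k,l}$ vanish. Hence each pair $k<l$ contributes four terms to $\mathbf B-\mathbf B'$, each of rank at most $\operatorname{rank}\mathbf G_{k,l}$. It follows that

$$N(t)\le\operatorname{rank}(\mathbf B-\mathbf B')\le2n^2\max_{k<l}\operatorname{rank}\mathbf G_{k,l}. \tag{11}$$

For a given pair, take $T=\lceil6n\ln t/(l-k)\rceil$. Since $\ln t\ge1$, we have $6n\ln t\le T(l-k)\le7n\ln t$. The nonzero eigenvalues of $\mathbf P_{k,l}^{2T}$ are the $4T$-th powers of the nonzero singular values of $\widehat{\mathbf A}_{k,l}$. By Theorem 2,

$$\begin{aligned}\operatorname{rank}\mathbf G_{k,l}&\le e^{4T\gamma(l-k)}\operatorname{tr}\mathbf P_{k,l}^{2T}\\&\le t^{56n/t}\cdot2TM\,e^{n/t}\le14\,n\ln n\cdot M\,t^{57n/t}.\end{aligned}$$

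So (11) gives $N(t)\le28n^3\ln n\cdot Mt^{57n/t}$. For $n\ge3$, we have $28n^3\ln n\le n^7$. Finally, $(\ln x)/x$ decreases on $[3,\infty)$, which gives $n\le t^{n/t}$. Hence $N(t)\le Mt^{64n/t}$. ∎

If a downward closure is cut off at a smaller order, as [1] allows, its filter is built from a subset of the same matrices $\widehat{\mathbf A}_{k,l}$. The proof then gives the same bound, with $M$ and $n$ taken from the full closure.

### D. A Bound of the Network Approximation Error

We now consider an $L$-layer SCN network with the scaled filter $\mathbf B/s$. A layer multiplies the features of each order by a weight matrix, applies $\mathbf B/s$, and applies an activation entrywise.

**Corollary 1:** In the setting of Theorem 1, let $3/s\le\varepsilon\le1$. There is a matrix $\mathbf B_\varepsilon$ with

$$\operatorname{rank}\mathbf B_\varepsilon\le Ms^{128/\varepsilon},\qquad\|\mathbf B-\mathbf B_\varepsilon\|_2\le\varepsilon s\le\frac\varepsilon\alpha\|\mathbf B\|_2 .$$

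Suppose that all weight matrices have 2-norm at most 1, and that the activation is 1-Lipschitz and vanishes at 0. For every stacked input $\mathbf X$, replacing $\mathbf B$ by $\mathbf B_\varepsilon$ changes the output by at most $L\varepsilon\|\mathbf X\|_F$ in the Frobenius norm.

*Proof:* Let $\mathbf B_\varepsilon$ retain the singular values of $\mathbf B$ larger than $\varepsilon s$. The rank bound follows from Theorem 1 with $t=\varepsilon s$ and $n\le2s$. Both scaled filters have norm at most 1. Every layer is therefore 1-Lipschitz, and all hidden features have Frobenius norm at most $\|\mathbf X\|_F$. Thus each layer adds at most $\varepsilon\|\mathbf X\|_F$ to the error. ∎

## V. Extremal Examples

In this section, we test Theorem 1 on two families of complexes, both with unit weights. In each case we use the fact that the $j$-th singular value of $\mathbf B$ is at least the $j$-th singular value of any of its blocks.

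### A. Disjoint Hyperedges

**Theorem 3:** Let $\mathcal S$ be the downward closure of $M$ disjoint hyperedges of size $n$. For $3\le t\le\alpha n/56$,

$$N(t)\ge M\,t^{\alpha n/(112t)}.$$

*Proof:* The filter is a direct sum over the hyperedges, so we may take $M=1$. Let $k=\lfloor n/2\rfloor\ge n/3$. We use the classical spectrum of the Johnson scheme [17, Ch. 6]. The space $\mathbb R^{\mathcal S_k}$ is an orthogonal sum of subspaces $V_0,\dots,V_k$ with $\dim V_j=\binom nj-\binom n{j-1}$. For $j\le i<k$, the matrix $\mathbf A_{i,k}^\top\mathbf A_{i,k}$ acts on $V_j$ as the scalar $\binom{k-j}{i-j}\binom{n-i-j}{k-i}$. Hence $\mathbf P_{i,k}$ acts on $V_j$ as

$$\lambda_{i,j}=\prod_{r=0}^{j-1}\Big(1-\frac{k-i}{k-r}\Big)\Big(1-\frac{k-i}{n-i-r}\Big).$$

Put $J=\lfloor\alpha n/(56t)\rfloor$, so that $1\le J\le k/2$. Suppose that $j\le J$ and $1\le k-i\le k/(8J)$. Then $j\le i$ and both denominators are at least $k/2$, so

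$$\lambda_{i,j}\ge1-\frac{4J(k-i)}k\ge\frac12 .$$

Since $k/(8J)\ge7t/(3\alpha)\ge2t/\alpha+1$, there are more than $2t/\alpha$ such indices $i$. All terms in (1) are positive semi-definite. Therefore, $\mathbf x^\top\mathbf B_{kk}\mathbf x>t\|\mathbf x\|_2^2$ for every nonzero $\mathbf x\in V_0\oplus\dots\oplus V_J$. It follows that

$$N(t)\ge\binom nJ\ge(n/J)^J\ge t^J\ge t^{\alpha n/(112t)}. \qquad∎$$

For fixed $\alpha$ and $t$ in this range, Theorems 1 and 3 show that no pattern of overlaps can increase the exponent by more than a constant factor over disjoint hyperedges.

### B. Filled Cliques

Theorem 1 also applies to clique complexes, but $M$ then counts maximal cliques and may be far larger than the input. The next result shows that $M$ cannot be replaced by any polynomial in the number of observed edges.

**Theorem 4:** There is a constant $\delta>0$ such that the following holds for infinitely many $n$. Some graph with $32n$ nodes has a clique complex of order $n-1$ whose filter has at least $2^n$ singular values not smaller than $\alpha(\delta n-1)$.

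*Proof:* By Gallager's theorem on $(3,6)$-regular codes [18, Ch. 2], there is a $\delta>0$ with the following property. For infinitely many $n$, some binary $n\times2n$ parity-check matrix has six ones in each row, three ones in each column, and minimum distance at least $2\delta n$. Its code has at least $2^n$ words.

Create one node for each pair consisting of a check and an even-parity assignment to its six variables. This gives $32n$ nodes. Join two nodes if their checks differ and their assignments agree on all shared variables. A clique contains at most one node per check, and the cliques of size $n$ correspond exactly to the codewords. Thus $|\mathcal S_n|\ge2^n$.

Two distinct codewords differ in at least $2\delta n$ variables. These variables occur in at least $3\cdot2\delta n/6=\delta n$ checks. So two distinct members of $\mathcal S_n$ share at most $(1-\delta)n$ nodes. By (3), $\mathbf P_{k,n}=\mathbf I$ for $(1-\delta)n<k<n$, and there are at least $\delta n-1$ such $k$. Hence $\mathbf B_{nn}\succeq\alpha(\delta n-1)\mathbf I$, which proves the claim. ∎

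## VI. Conclusion

We have counted the large singular values of the SCN filter with unit weights. For fixed $\alpha$ and $3\le t\le\alpha n/56$, the largest possible number above $t$, over complexes with $M$ facets and largest simplex size $n$, is $Mt^{\Theta(n/t)}$. This separates the two kinds of indirect information. At any fixed relative gain, adding all subsets of the hyperedges creates only polynomially many strong directions per hyperedge, whereas filling in all cliques can create exponentially many from a graph of linear size.

Two questions remain open. The first is the best constant in the exponent, which would be needed to use the bound at moderate orders. The second is algorithmic. Corollary 1 shows that a low-rank filter exists, but we do not know whether a usable representation of it can be computed in polynomial time from the list of hyperedges.
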